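# Computing Optimal Partial Assignments in Linear Time Beyond Tree Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing two collections of objects by an optimal assignment is a basic step in pattern recognition. Kriege, Giscard, Bause and Wilson showed that it takes linear time if the costs form a tree metric and all objects are matched. We obtain the same bound for a much larger class of instances. The two sets may differ in size, each object may have its own penalty for remaining unmatched, and the number of pairs may be prescribed. The costs may be the distances in any weighted graph that becomes a forest when a bounded number of vertices is removed. The algorithm is exact and deterministic and accepts real costs. With individual penalties, the previous bounds were superlinear even on a path.

## I. Introduction

Structured data are often compared by matching their parts. Some parts usually have no counterpart, so a method must also decide which of them to leave out. For example, the bipartite approximation of the graph edit distance gives every vertex its own deletion or insertion cost [2], and partial optimal transport discards outliers by prescribing the number of pairs. The Hungarian method solves all these variants in cubic time.

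Kriege et al. [1] construct an optimal assignment of $n$ objects on a tree with $t$ nodes in time $O(n+t)$. Their proof rests on the fact that the input determines how many pairs cross each edge. This is no longer true if objects may remain unmatched or the graph has cycles.

Several such variants have been studied. For sorted points on the line, Karp and Li [3] match a smaller set into a larger one in linear time. Park and Oh [4] handle individual penalties on the line in time $O(n\log n)$. Chapel and Tavenard [5] obtain the same bound for all cardinalities simultaneously; see [6] for powers of the distance. On trees, Sato et al. [7] solve the problem with penalties, even for real masses, in $O(n\log^2 n)$ time for inputs of size $n$. This problem recently served as a subroutine for doubling metrics [8], and for unit masses $O(n\log n)$ solutions based on mergeable heaps are folklore. Kaplan and Nussbaum [9] solve transshipment on a tree with one additional vertex in time $O(n\log^2 n)$. Finally, all the variants are minimum-cost flow problems, for which Wice [10] gives a randomised algorithm. It requires integer data, and its expected running time is linear up to factors polylogarithmic in the size and magnitude of the input.

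### Our contribution

We prove that an optimal partial assignment with arbitrary penalties and a free or prescribed number of pairs can be computed in deterministic time $O(n+t)$ on every graph with a feedback vertex set of bounded size (Theorem 12). The bound is optimal and contains the main theorem of [1] as a special case. To our knowledge it is new even for penalties on a path, and for a prescribed number of pairs on a tree. Like [1], and unlike [7], we treat objects of unit mass.

The algorithm repeatedly fixes a constant fraction of the remaining decisions. Two obstacles have to be overcome: exact decisions must be extracted from an approximate solution, and the edge costs accumulated in earlier rounds must not be read in full again.

We build on several known ideas. The overall scheme is prune-and-search [11]. Colour quotas in selection problems go back to Gabow and Tarjan [12], and deriving exact decisions from coarse solutions is familiar from soft heaps [13] and scaling [14]. The tree decomposition is that of Gazit et al. [15]. Olson's theorem [16] was used for proximity bounds by Paat et al. [17], and merging sorted sets run by run appears in [18], [19].

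## II. Fundamentals

This section defines the problem and states the results that we use.

### A. The partial assignment problem

Let $G$ be a connected simple graph with $t$ vertices, positive edge weights and shortest-path metric $d$. We are given a *feedback vertex set* $H$, that is, a set such that $G-H$ is a forest. We write $f=|H|$.

Let $A$ and $B$ be disjoint sets with $n$ objects in total, positions $\varrho:A\cup B\to V(G)$ and penalties $\pi:A\cup B\to\mathbb R$. A *partial assignment* is a set $M\subseteq A\times B$ in which no object occurs twice. Its cost is
$$c(M)=\sum_{(a,b)\in M}d(\varrho(a),\varrho(b))+\sum_{z\text{ unmatched}}\pi(z).$$
We minimise $c(M)$, either over all $M$ or subject to $|M|=K$ for a given $K\le\min\{|A|,|B|\}$. Arithmetic operations and comparisons on costs and on integers of $O(\log(n+t))$ bits take constant time.

If $G$ is a tree and $|A|=|B|=K$, the optimal cost is the sum over all edges of the weight times the absolute imbalance between $A$ and $B$ on one side of the edge. An optimal assignment can then be constructed in time $O(n+t)$ [1, Theorems 2 and 3].

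### B. Discrete convexity and zero sums

A function $\varphi:\mathbb Z^s\to\mathbb R\cup\{\infty\}$ with non-empty domain is *L$^\natural$-convex* if
$$\varphi(x)+\varphi(y)\ge\varphi(\lceil (x+y)/2\rceil)+\varphi(\lfloor (x+y)/2\rfloor)\quad\text{for all }x,y.$$
For $s=1$ this is ordinary convexity. The first two facts below are from [20, Chapter 7], and the third is Olson's theorem [16].

- **(L1)** Linear functions, and convex functions of one variable or of the difference of two variables, are L$^\natural$-convex. The class is closed under sums, partial minimisation and substitutions $x\mapsto x^0+\alpha x$ with $x^0\in\mathbb Z^s$ and a positive integer $\alpha$, provided the result has non-empty domain and is never $-\infty$.
- **(L2)** If $x$ minimises an L$^\natural$-convex function on $x+\alpha\mathbb Z^s$ and has finite value, then a global minimiser lies within $\ell_\infty$-distance $s(\alpha-1)$ of $x$.
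- **(O)** If $n_1,\dots,n_s$ are powers of two, every sequence of more than $\sum_i(n_i-1)$ elements of $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$ has a non-empty subsequence with sum zero.

A *$j$-interval* is a set $\{i2^j,\dots,(i+1)2^j-1\}$ with $i\in\mathbb Z$. Logarithms are binary.

## III. Optimal partial assignments in linear time

We first turn the problem into one of selecting leaves of a tree. We then show how to decide a constant fraction of the leaves, and finally bound the total time of all rounds.

### A. Reduction to a selection problem

A *selection instance* consists of a rooted tree $T$ in which every inner node has two children. Its leaves form the set $J$ of *items*, which is partitioned into colour classes $J^1,\dots,J^q$ with integer quotas $0\le k_i\le|J^i|$. Let $J_v$ be the set of items in the subtree $T_v$, and put $m_v=|J_v|$, $m=|J|$ and $k=\sum_i k_i$.

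Each node has a convex cost function. An item $u$ has $g_u(x)=c_ux$ with domain $\{0,1\}$, and the root has cost zero. Every other node has
$$g_v(x)=\gamma_vx+\sum_p\omega_{v,p}|x-p|\qquad(x\in\mathbb Z),$$
with integer *breakpoints* $p$ and weights $\omega_{v,p}\ge0$. These form the *table* of $v$. The *profile* of $X\subseteq J$ is $\kappa(X)=(|X\cap J^i|)_i$. The task is to minimise
$$F(X)=\sum_v g_v(|X\cap J_v|)\quad\text{subject to}\quad\kappa(X)=(k_1,\dots,k_q).$$

**Lemma 1.** *For fixed $f$, the partial assignment problem reduces in time $O(n+t)$ to a selection instance with $N=(f+1)n$ items and $q\le f+2$ colours. There is a set $D\subseteq J$ such that the table of each $v$ consists of the single breakpoint $|D\cap J_v|$.*

*Proof.* We compute the distances from each $h\in H$ by repeating the following $O(f)$ times: relax the edges at $H$, then sweep the forest upwards and downwards. Next we extend $G-H$ to a tree $T_0$ on $V(G)$, giving each new edge the total weight of $G$.

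Consider the network in which the edges of $T_0$ are uncapacitated in both directions. As *terminals* we add a source, a sink and a copy of each $h\in H$. We also add the following arcs of capacity one.

- For $a\in A$, an arc from the source to $\varrho(a)$ of cost $-\pi(a)$, and arcs from $\varrho(a)$ to the copy of each $h$ of cost $d(\varrho(a),h)$.
- For $b\in B$, an arc from $\varrho(b)$ to the sink of cost $-\pi(b)$, and arcs from the copy of each $h$ to $\varrho(b)$ of cost $d(h,\varrho(b))$.

If $K$ is prescribed, we send $K$ units from the source to the sink. Otherwise we identify these two terminals and ask for a circulation.

An assignment $M$ yields a flow of cost $c(M)-\pi(A\cup B)$. Indeed, a shortest path for a pair either lies in the forest or meets some $h\in H$, and in the second case we route through the copy of $h$.

Conversely, take an integer flow. We pair the used arcs entering $T_0$ with those leaving it by the algorithm of [1], and we pair the used arcs at each copy arbitrarily. This produces closed walks, which have non-negative cost, and walks from the source arc of some $a$ to the sink arc of some $b$. Such a walk costs at least $d(\varrho(a),\varrho(b))-\pi(a)-\pi(b)$. Hence an optimal flow gives an optimal assignment in linear time.

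Let the unit arcs be the items, coloured by their terminals and attached to $T_0$ as leaves. Let $D$ be the set of arcs leaving $T_0$, and encode a flow by the set $X$ of used entering and unused leaving arcs. Conservation at a terminal prescribes $|X\cap J^i|$. After rooting the tree, the net flow from $v$ to its parent is $|X\cap J_v|-|D\cap J_v|$. Finally we remove subtrees without items, suppress nodes with one child while adding up edge weights, and split larger degrees by edges of weight zero. All costs at a leaf are affine on $\{0,1\}$, and constants can be dropped. ∎

To break ties, we number the items $1,\dots,N$ and add $\delta(u+2Nu^2)$ to $c_u$, where $\delta>0$ is infinitesimal. The algorithm only compares rational linear combinations of costs, so this can be implemented with lexicographically ordered pairs.

### B. Structural results

For $\lambda\in\mathbb R^q$ and a union $Z$ of colour classes with $|Z|\le k$, the *relaxed problem* is to minimise $F(X)+\lambda\cdot\kappa(X)$ subject to $Z\subseteq X$ and $|X|=k$. We regard it as an instance with one colour, in which $\lambda$ is included in the item costs and the items of $Z$ have domain $\{1\}$.

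A *flow* is now an integer vector $x=(x_v)$ of finite cost $\sum_v g_v(x_v)$ with $x_{\rm root}=k$. It sends $x_v$ units from $v$ to its parent and *chooses* the items with $x_u=1$. The *surplus* of an inner node $v$ with children $v',v''$ is $e_v=x_v-x_{v'}-x_{v''}$. Sets of size $k$ correspond to flows without surplus.

We obtain a network by identifying the leaves of each colour. In the relaxed problem all leaves become one node $o$. If each $\xi_v$ lies between $0$ and $x'_v-x_v$, convexity gives
$$\operatorname{cost}(x+\xi)+\operatorname{cost}(x'-\xi)\le\operatorname{cost}(x)+\operatorname{cost}(x').\tag{1}$$
The difference of two solutions of the relaxed problem decomposes into unit cycles through $o$ that agree with it in sign. We call them *swaps*, since each exchanges two items.

A flow of the relaxed problem is an *equilibrium* if there are prices $y_v$, zero on the leaves, such that $y_{{\rm parent}(v)}-y_v$ is a subgradient of $g_v$ at $x_v$ for every non-root $v$. An equilibrium cannot be improved along a cycle, and every optimal solution is an equilibrium [21]. The first two parts of the next lemma are sensitivity arguments of a classical kind, cf. [22].

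**Lemma 2.**

*(a) Let an equilibrium choose the set $X$. The relaxed problem has a minimiser $X^*$ with $|X\triangle X^*|\le2\sum_v|e_v|$. Moreover, for each $u\in X\setminus X^*$, the parent of $u$ lies in a connected set of inner nodes with negative total surplus.*

*(b) Let $X$ minimise the relaxed problem, and let $\kappa_i(X)\ge k_i$ for all $i\ne i_0$. Then some optimal solution of the selection instance contains $X\cap J^{i_0}$.*

*(c) Any two minimisers of the relaxed problem differ by at most $q^2$ swaps.*

*Proof.* (a) Let $x^*$ be an optimal solution closest to the equilibrium $x$ in $\ell_1$. Orient the edges on which $x-x^*$ is non-zero according to its sign. A directed cycle could be subtracted from $x$ without decreasing its cost. By (1), adding it to $x^*$ would give a closer optimal solution. So the orientation is acyclic.

The net outflow of $x-x^*$ at $v$ is $e_v$. Thus $x-x^*$ splits into at most $\sum_v|e_v|$ unit paths, each containing at most two leaf edges. For $u\in X\setminus X^*$, let $R$ be the set of nodes reachable from the parent of $u$. Acyclicity gives $o\notin R$. Flow enters $R$ from $u$ and none leaves it, so $R$ has negative surplus.

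(b) In the network with one node per colour, cycles preserve the profile and therefore cannot improve $X$. As in (a), the difference between $X$ and a closest optimal solution is acyclic. Its only possible sink is the node of colour $i_0$, so no edge leaves that node.

(c) By (1), applying any one of the swaps gives another minimiser. Two swaps with the same ordered pair of colours would therefore change $F$ by the same amount. In particular they would have the same value of $u-u'+2N(u^2-u'^2)$, where $u,u'$ are the exchanged items. But this value determines $u-u'\neq0$, and then $u+u'$. ∎

An inner node $v$ is *$\ell$-critical* if $\lfloor m_v/2^\ell\rfloor$ exceeds the corresponding value of both children. Every $(\ell+1)$-critical node is $\ell$-critical. Deleting the edges from the $\ell$-critical nodes to their children splits $T$ into *$\ell$-clusters*. The $0$-clusters are single nodes, and $T$ is one cluster at level $L=\lfloor\log m\rfloor+1$. The *spine* of an $\ell$-cluster consists of its inner nodes with $m_v\ge2^\ell$.

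**Lemma 3.**

*(a) A subtree $T_v$ has at most $\max\{0,2m_v/2^\ell-1\}$ nodes that are $\ell$-critical. For $\ell\le L$ there are at most $4m/2^\ell$ clusters of level $\ell$.*

*(b) An $\ell$-cluster contains at most $2^\ell$ items. If its spine is empty, it is a complete subtree. Otherwise the spine is a path of at most $2^\ell$ nodes from its top to its only critical node, called its bottom.*

*(c) An $(\ell+1)$-cluster consists of at most five $\ell$-clusters, called its parts. If it has a spine and several parts, it consists of a lower and an upper part, which share its spine, and a complete subtree with fewer than $2^{\ell+1}$ items attached to the bottom of the upper part.*

*(d) For $\ell<j$, a $j$-cluster contains at most $3\cdot2^{j-\ell}$ nodes that are $\ell$-critical.*

*Proof.* The numbers $a_v=\lfloor m_v/2^\ell\rfloor$ satisfy $a_v\ge a_{v'}+a_{v''}$. Induction gives at most $\max\{0,2a_v-1\}$ critical nodes in $T_v$, which proves (a). A non-critical inner node with $a_v\ge1$ has one child of value $a_v$ and one of value zero, which gives (b).

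On the spine of an $(\ell+1)$-cluster, $a_v$ takes at most two values, and a subtree with fewer than $2^{\ell+1}$ items has at most one $\ell$-critical node. This gives (c). On the spine of a $j$-cluster, $a_v$ takes at most $2^{j-\ell}$ values. Applying (a) to the remaining subtrees of the cluster gives (d). ∎

Let $0<\varepsilon\le1/100$ be a constant, to be chosen in terms of $q$. The constants in bounds of the form $O(\varepsilon m)$ depend only on $q$, whereas those in running times may also depend on $\varepsilon$. Let $\Delta_\ell$ be the largest power of two not exceeding $\max\{1,\varepsilon2^\ell/(\ell+1)^2\}$. This sequence is non-decreasing, $\Delta_0=1$, and
$$\Delta_\ell-1\le\frac{\varepsilon2^\ell}{(\ell+1)^2},\qquad \frac{2^\ell}{\Delta_\ell}\le\frac{2(\ell+1)^2}{\varepsilon}.\tag{2}$$

Fix a *reference set* $X^0\supseteq Z$ of size $k$. A set $X\supseteq Z$ of size $k$ is *admissible* if
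$$\kappa(X\cap P)\equiv\kappa(X^0\cap P)\pmod{\Delta_\ell}\tag{3}$$
for every $\ell\le L$ and every $\ell$-cluster $P$.

**Lemma 4.** *An admissible set that is cheapest for the relaxed problem is at most $7q\varepsilon m$ swaps away from a minimiser of that problem.*

*Proof.* Decompose the difference to a closest minimiser into swaps, and record the effect of each swap on the residues in (3). By Lemma 3(a) and (2), the moduli, each reduced by one, sum to at most $7q\varepsilon m$. If there were more swaps, (O) would give a non-empty family of them that preserves all residues. Applying this family to the admissible set does not decrease its cost. By (1), undoing it in the minimiser gives a closer minimiser, a contradiction. ∎

### C. Constructing an optimal solution

In later rounds the tables are much larger than the tree, so we work with compressed versions of them. Call an integer vector $x$ *tame* if, on the spine of each $j$-cluster, its values at non-root nodes differ by at most $2^{j+1}$.

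A *sketch* covers the breakpoints of each $v$ by disjoint integer intervals, called *bins*. A bin has a *rank* $\ell$ with $2^\ell\le m_v$ and consists of $\Delta_\ell$ integers. Moving all breakpoints in each bin to one point of the bin turns $g_v$ into a function $\tilde g_v$, which is stored as a sorted list. A vector $x$ *blurs* $v$ with rank $\ell$ if $x_v$ lies in a bin of $v$ of rank $\ell$ and $\Delta_\ell>1$. We require
$$\sum_{v\text{ blurred by }x}2^{\operatorname{rank}(v)}\le100\,\varepsilon m\qquad\text{for every tame }x.\tag{4}$$

An $\ell$-cluster *occupies* an $\ell$-interval if the interval contains a breakpoint of $\tilde g_v$ for some $v$ on its spine. Let $z_\ell$ be the number of such pairs of a cluster and an interval. The *size* of the sketch is $m+\sum_\ell2^{\ell/8}z_\ell$.

The functions $g_v$ and $\tilde g_v$ have the same slope between consecutive integers unless both integers lie in one bin. This implies the following rule.

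- **(S)** A subgradient of $\tilde g_v$ at $x_v$ is a subgradient of $g_v$ at some integer $x'_v$. Here $|x'_v-x_v|\le\Delta_\ell-1$ if $v$ is blurred with rank $\ell$, and $x'_v=x_v$ otherwise.

For an $\ell$-cluster $P$, let $\varphi_P(a,\kappa)$ be the least cost of its nodes under $\tilde g$ when $a$ units enter its bottom and items of profile $\kappa$ are chosen in $P$. The choice must contain $Z\cap P$ and satisfy (3) for all clusters of level at most $\ell$ inside $P$. The variable $a$ ranges over all integers congruent modulo $\Delta_\ell$ to its value for $X^0$. If $P$ has no spine, then $a=0$. Let $s_P$ be one plus the number of intervals occupied by $P$.

**Lemma 5.** *In time linear in the size of the sketch we can represent all functions $\varphi_P$ such that any value can be read in time $s_P\operatorname{poly}(\ell)$.*

*Proof.* By (2), only $\operatorname{poly}(\ell)$ profiles are possible. If $[a,a'+2^\ell]$ contains no breakpoint of the spine, the cost of every choice is affine on $[a,a']$, with a slope independent of the choice. Hence $\varphi_P(\cdot,\kappa)$ is affine there or identically infinite. It therefore suffices to store the values for those $a$ within distance $4\cdot2^\ell$ of zero or of an occupied interval. Any other value follows by affine continuation from the two nearest stored values on one side. This gives $s_P\operatorname{poly}(\ell)$ values.

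At level zero we compute them by scanning $\tilde g_v$. At higher levels we merge the lists of occupied intervals of the parts on the spine, and enumerate the profiles of the at most five parts. For each combination, the flow entering a part is either a constant or $a$ plus a constant. One simultaneous scan of the stored lists thus handles all required $a$. The total time is $\sum_{\ell\le L}\operatorname{poly}(\ell)(z_\ell+m/2^\ell)$. ∎

We use this dynamic programme twice. The first application finds suitable multipliers.

**Lemma 6.** *Given $Z$ and $X^0$, we can find $\lambda$ in time linear in the size of the sketch such that every minimiser $X$ of the relaxed problem satisfies $\|\kappa(X)-\kappa(X^0)\|_\infty\le O(\varepsilon m)+q^2$.*

*Proof.* Lemma 5 yields $\varphi_T(0,\kappa)$ for the polylogarithmically many profiles of admissible sets. Let $-\lambda$ be a subgradient at $\kappa(X^0)$ of the lower convex envelope of these values. As the dimension is fixed, it can be found by linear programming in polylogarithmic time. Then $\kappa(X^0)$ is a convex combination of profiles of admissible sets $\hat X$ that are cheapest for the relaxed problem with costs $\tilde g$.

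By Lemma 4, each such $\hat X$ is within $O(\varepsilon m)$ swaps of a minimiser for $\tilde g$. That minimiser is a tame equilibrium. By (S) and (4), the same items are chosen by an equilibrium for $g$ with $\sum_v|e_v|=O(\varepsilon m)$. Parts (a) and (c) of Lemma 2 now give $\|\kappa(X)-\kappa(\hat X)\|_\infty\le O(\varepsilon m)+q^2$ for every minimiser $X$. The bound passes to the convex combination. ∎

The second application produces items that certainly belong to a minimiser. The idea is to inject enough extra supply to outweigh all rounding errors.

**Lemma 7.** *Given $Z$ and $\lambda$, we can find, in time linear in the size of the sketch, a set $Y$ of $k-O(\varepsilon m)$ items that is contained in a minimiser of the relaxed problem.*

*Proof.* *Extra supply.* For an inner node $v$, let $\operatorname{lev}(v)$ be the largest level at which it is critical, except that the root has level $L$. Put
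$$\tau_v=\sum_{\ell\le\operatorname{lev}(v)}(\Delta_\ell-1),\qquad\sigma_v=11\sum_{w\in T_v\text{ inner}}\tau_w .$$
Lemma 3(a) and (2) give $\sum_v\tau_v\le4\varepsilon m$. For every $j$-cluster $P$, Lemma 3(d) gives
$$\sum\{\tau_v: v\in P\text{ inner, neither its bottom nor the root}\}\le5\varepsilon2^j.\tag{5}$$

Let $k'=k-\sigma_{\rm root}$. If $k'<|Z|$, we return $Z$. Otherwise we apply Lemma 5 to the relaxed problem, viewed as having one colour, with cardinality $k'$, the functions $\tilde g_v(x+\sigma_v)$ and any reference set of size $k'$. By (5), the shifts of the tables on a spine of level $j$ differ by at most $2^j$. So each $z_j$ at most triples.

*Convexity.* Write $\varphi_P[a,b]=\varphi_P(a,b-a)$, where $b$ is the flow leaving the top of $P$. We claim that this function is L$^\natural$-convex on its grid of spacing $\Delta_\ell$. This is clear for $\ell=0$.

Suppose it holds at level $\ell$. A complete subtree with fewer than $2^{\ell+1}$ items is one $\ell$-cluster, or one $\ell$-cluster above two others. Its least cost $\psi$ is a convex function of its outflow, by (L1) and since infimal convolution preserves convexity in one variable.

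For an $(\ell+1)$-cluster $P$, let $\bar\varphi_P$ be the function obtained by combining its parts on the grid of level $\ell$. By Lemma 3(c), it is the function of a single part, a function $\psi$ as above, or
$$\bar\varphi_P[a,b]=\min_{b',a'}\big(\varphi_{\rm lower}[a,b']+\psi(a'-b')+\varphi_{\rm upper}[a',b]\big).$$
The function $\varphi_P$ is its restriction to the grid of level $\ell+1$. The reference set keeps all domains non-empty, so both functions are L$^\natural$-convex by (L1).

*Prices.* We descend through the levels. At level $\ell$ we maintain prices at the $\ell$-critical nodes and at a virtual parent of the root. For every $\ell$-cluster $P$ we maintain a pair $(a_P,b_P)$ minimising
$$\varphi_P[a,b]+y_{\rm bottom}\,a-y_{\rm parent(top)}\,b,\tag{6}$$
where the middle term is absent if $P$ has no spine. At level $L$ we take $b_T=k'$, and a subgradient at this point as the price.

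To pass from level $\ell+1$ to level $\ell$, we first move $(a_P,b_P)$ to a minimiser of (6) with $\bar\varphi_P$ in place of $\varphi_P$. By (L2), each coordinate needs to move by at most $2(\Delta_{\ell+1}-\Delta_\ell)$. We then split this solution optimally among the parts of $P$.

The new critical nodes are priced from top to bottom. Three branches meet at such a node $v$. By the convexity just proved, their least costs, including the boundary prices, are convex functions $\psi_0(x_1+x_2)$, $\psi_1(x_1)$ and $\psi_2(x_2)$ of their flows at $v$. The current values minimise the sum. Hence the intervals $-\partial\psi_0(x_1+x_2)$, $\partial\psi_1(x_1)$ and $\partial\psi_2(x_2)$ intersect pairwise, since otherwise moving $\Delta_\ell$ units between two branches would be an improvement. Let $y_v$ be a common point. With this price each branch is optimal on its own. Repeating the step within the branches establishes (6) for all parts.

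These steps read $\operatorname{poly}(\ell)$ values of each function, so they respect the time bound.

*Surplus.* At level zero put $x_v=b_{\{v\}}+\sigma_v$ for non-root $v$, and $x_{\rm root}=k$. By (6), $x$ is an equilibrium for $\tilde g$.

Conservation holds at a node $v$ when it first becomes critical. Afterwards each of the three adjacent flows moves by at most $2(\Delta_{\operatorname{lev}(v)}-1)$ in total. At the root there is a further deviation from $k'$ of at most $2(\Delta_L-1)$. The shifts contribute a surplus of $11\tau_v$. Therefore
$$3\tau_v\le e_v\le19\tau_v.\tag{7}$$
In particular $x$ chooses $k-\sum_ve_v\ge k-76\varepsilon m$ items. On a spine of level $j$, its values at non-root nodes differ by at most $2^j+95\varepsilon2^j$ by (5), so $x$ is tame.

*Certified items.* For every node blurred with rank $\ell$, we discard the items of its $\ell$-cluster. Let $Y$ be the set of remaining chosen items. By (4), $|Y|\ge k-176\varepsilon m$.

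Let $x'$ be the equilibrium for $g$ given by (S). By Lemma 2(a), it suffices to show that a connected set $R$ of inner nodes containing the parent of some $u\in Y$ has non-negative surplus under $x'$. In passing from $x$ to $x'$, only edges with exactly one endpoint in $R$ affect this surplus.

Consider such an edge from $v$ to its parent, where $v$ is blurred with rank $\ell$. Let $P$ be the $\ell$-cluster of $v$. Let $Q$ be its spine, extended by the parent of its top unless the top is the root. The edge lies on $Q$, and both ends of $Q$ have level at least $\ell$.

If $R$ contained neither end, it would lie in $P$ minus its bottom. Then $u\in P$, and $u$ would have been discarded. So $R\cap Q$ is a subpath containing an end of $Q$, and our edge is the only edge of $Q$ with exactly one endpoint in $R$. We charge its change, at most $\Delta_\ell-1$, to that end. A node $w$ is an end of at most three such paths per level, so it is charged at most $3\tau_w$. By (7), the surplus of $R$ remains non-negative. ∎

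The *complement* of an instance has costs $g_v(m_v-x)$ and quotas $|J^i|-k_i$. Its optimal solutions are the complements of those of the instance.

**Lemma 8.** *There are constants $\varepsilon$ and $m_0$, depending only on $q$, with the following property. If $m\ge m_0$, we can find at least $m/(8q)$ items and determine either that some optimal solution contains them all or that some optimal solution avoids them all. The time is linear in the sizes of given sketches of the instance and its complement.*

*Proof.* Passing to the complement if necessary, we may assume $k\ge m/2$. Choose $i_0$ with $k_{i_0}\ge m/(2q)$, and let $\mu=\lfloor m/(8q^2)\rfloor$. Put
$$\kappa_i=\min\{k_i+\mu,|J^i|\}\quad(i\ne i_0),\qquad\kappa_{i_0}=k-\sum_{i\ne i_0}\kappa_i .$$
Then $3m/(8q)\le\kappa_{i_0}\le k_{i_0}$. Let $Z$ be the union of the classes $J^i$ with $i\neq i_0$ and $\kappa_i=|J^i|$, and let $X^0$ be any set of profile $\kappa$.

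Choose $\varepsilon$ small enough and $m_0$ large enough that the errors in Lemmas 6 and 7 are at most $\mu$. These lemmas give $\lambda$ and a subset $Y$ of a minimiser $X$ of the relaxed problem. For $i\ne i_0$, either $J^i\subseteq X$ or $\kappa_i(X)\ge\kappa_i-\mu=k_i$. By Lemma 2(b), an optimal solution contains $Y\cap J^{i_0}$. This set has at least $\kappa_{i_0}-2\mu\ge m/(8q)$ items. ∎

Once an item is decided, we *fix* it as follows. If it is chosen, we decrease its quota and shift the cost functions of its ancestors by $-1$. We then delete it and contract its parent and sibling into one node, adding their cost functions. If the sibling is an inner node, this merges two tables. If it is an item, only its linear cost changes. The table of a new root is discarded.

> **Algorithm 1: Optimal selection.**
>
> While $m\ge m_0$, perform the following *round*.
>
> 1. Remove from each table the breakpoints $p\le0$ and $p\ge m_v$, absorbing them into $\gamma_v$.
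> 2. Construct sketches of the instance and its complement.
> 3. Decide at least $m/(8q)$ items by Lemma 8.
> 4. Among these, choose a maximal set for which the triples (item, parent, sibling) are disjoint.
> 5. Fix these items, computing all shifts in one traversal.
>
> Solve the remaining instance by enumeration.

Step 1 changes $F$ only by a constant, so the algorithm is correct by Lemma 8. Each triple meets at most three others. Hence every round removes at least $m/(32q)$ items.

### D. Bounding the running time

It remains to implement steps 1, 2 and 5 for the instances of Lemma 1. With each round we associate $r=\lfloor\log(N/m)\rfloor$. Every value of $r$ occurs in $O(1)$ rounds, so spending time $O(m(r+1))$ or $O(N2^{-r/2})$ per round costs $O(N)$ in total.

We store the breakpoints of a table at the leaves of an AVL tree. Every node of this tree records its total weight and the interval spanned by its breakpoints, with positions relative to its parent. A shift takes constant time. Splitting, joining and evaluating a slope take logarithmic time. As there are at most $N$ breakpoints, step 1 and the updates of item costs take time $O(m(r+1))$, by concavity of the logarithm.

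The following lemma shows that the breakpoints occupy few intervals at every scale.

**Lemma 9.** *Let $S$ be a set of items of the initial tree, and give each node $v$ of that tree the value $|D\cap J_v|-|S\cap J_v|$. For any $\nu$ disjoint paths directed towards the root, there are $O(\nu+N/2^j)$ pairs of a path and a $j$-interval containing one of its values.*

*Proof.* Cut the paths between different $j$-clusters of the initial tree, and where the number of items below first reaches $2^j$. This leaves $O(\nu+N/2^j)$ pieces. Along a piece, the sets $J_v$ are nested and differ by fewer than $2^j$ items. Its values therefore meet at most two $j$-intervals. ∎

The table of a current node $v$ stems from the initial nodes whose set of unfixed descendant items is $J_v$. These nodes form a path, as do the initial nodes belonging to a whole spine. If $S$ is the set of items chosen so far, the values in Lemma 9 are the current positions of the breakpoints.

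For the analysis we also take $S$ to be the eventual output $X^*$, and call the resulting values *final positions*. They never change, and in the table of $v$ they equal the current positions minus $|X^*\cap J_v|$. Let $\Phi_j$ be the number of pairs of a table and a $j$-interval containing one of its final positions. We put $\Phi_j=0$ at termination. Lemma 9 gives:
$$\Phi_j\text{ never increases, and }\Phi_j=O(N/2^j)\text{ in every round with }r\ge j.\tag{8}$$

**Lemma 10.** *Sketches for all rounds can be constructed with total time and total size $O(N)$.*

*Proof.* *Construction.* An *entry* of level $j$ is a pair $(v,I)$, where $I$ is a $j$-interval containing a current breakpoint of $v$. We start with all entries of level $r$ and process the levels $j=r,\dots,0$.

The entries under consideration that have the same interval and whose nodes lie on the spine of the same $j$-cluster form a *cell*. A cell is *crowded* if it has at least four entries. The *load* of a spine is the number of entries in its crowded cells. We mark the $\lfloor\varepsilon m/4^j\rfloor$ spines of largest load, or all spines if there are fewer.

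An entry on a spine is *finished* if its cell is not crowded or its spine is marked. Its interval is then divided into bins of rank $\lfloor j/2\rfloor$. Every other entry is replaced by its at most two entries of level $j-1$. At level zero every inner node is a spine of its own, so all entries are finished.

*Accuracy.* Suppose that the values of $x$ at non-root nodes differ by at most $3\cdot2^j$ on each spine of level $j$. They then meet at most four $j$-intervals. The entries finished at level $j$ thus blur at most $12$ nodes on an unmarked spine and at most $2^j$ nodes on a marked one. They blur no node unless $\Delta_{\lfloor j/2\rfloor}>1$, which requires $2^{j/2}\ge1/\varepsilon$. The sum in (4) is therefore at most
$$\sum_{j:\,2^{j/2}\ge1/\varepsilon}2^{j/2}\Big(12\cdot\frac{2m}{2^j}+2^j\cdot\frac{\varepsilon m}{4^j}\Big)\le100\,\varepsilon m .$$

Reflecting the bins by $x\mapsto m_v-x$ gives a sketch of the complement. Indeed, $m_v$ varies by less than $2^j$ on a spine of level $j$. So the reflection of a tame vector satisfies the assumption just made, and each $z_j$ at most triples.

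*Number of entries.* Let $E_j$ be the number of entries processed at level $j$ of a round. We claim that
$$\sum_{\text{rounds}}E_j=O\big((j+1)N/2^j\big).\tag{9}$$
Lemma 9 gives $E_r=O(m)$. After step 1, a node on no spine of level $j$ has at most one entry of that level. Hence $E_{j-1}\le2(m+U_j)$, where $U_j$ is the total load of the unmarked spines.

Look ahead to the first moment at which at most $\varepsilon m/4^j$ items are unfixed, or to termination. This is $O(j+1)$ rounds later. Call a spine *resolved* if its cluster has no unfixed item at that moment. At most $\lfloor\varepsilon m/4^j\rfloor$ spines are unresolved. Since we marked those of largest load, $U_j$ is at most the total load of the resolved spines.

By that moment, the tables on a resolved spine have been merged into one or discarded. Let $n_{I'}$ be the number of these tables that now have a final position in the $j$-interval $I'$. The spine contributes at least $\sum_{I'}\max\{0,n_{I'}-1\}$ to the decrease of $\Phi_j$, and the contributions of different spines add up.

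The offsets $|X^*\cap J_v|$ vary by less than $2^j$ along the spine. Hence each cell corresponds to at most three intervals $I'$, and each $I'$ to at most three cells. For a cell with $s\ge4$ entries, the terms of its intervals sum to at least $s-3\ge s/4$. It follows that $U_j$ is at most twelve times the decrease of $\Phi_j$ during the next $O(j+1)$ rounds. Summing over the rounds with $r\ge j$ and using (8) proves (9).

*Time.* We represent an entry of level $j$ by the $O(j+1)$ maximal AVL subtrees inside its interval. The entries of level $r$ are found by a traversal from the top, and an entry is bisected in time $O(j+1)$. Finishing an entry creates $2^{j/2}\operatorname{poly}(j)$ bins and takes time $O(2^{3j/4})$. Radix sorting forms the cells and orders the bins, and linear-time selection finds the marked spines. These operations add $O(m)$ time per level and constant time per entry or bin. A round thus takes time $O(m(r+1)+\sum_j2^{3j/4}E_j)$, which sums to $O(N)$ by (9).

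*Size.* A pair counted by $z_\ell$ is caused by a bin of an entry finished at some level $j$. If $\ell\le j$, we charge its weight $2^{\ell/8}$ to that bin, which amounts to $O(2^{3j/4})$ per entry. If $j<\ell\le r$, we charge it to the processed entry of level $\ell$ that contains the bin. For $\ell>r$, Lemma 9 applied to the spines gives $z_\ell=O(N/2^\ell)$, so these levels contribute $O(N2^{-7r/8})$. The total is again $O(N)$. ∎

**Lemma 11.** *All merges of tables together take time $O(N)$.*

*Proof.* Divide the sorted union of two tables into *runs*. A run is a common breakpoint, or a maximal sequence of consecutive breakpoints that all belong only to the same table. We first show that a merge takes time $O(\sum\sqrt s)$, where $s$ ranges over the lengths of the runs.

We maintain each table as a sequence of AVL subtrees and compare the first subtree of each sequence. If their spans are disjoint, we output the left one. If both are the same single point, we output it with the sum of the weights. Otherwise we replace the subtree with the longer span by its children. When one sequence is empty, we output the other.

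A subtree is split only if its span contains a breakpoint of the other table. So a run of length $s$ is output as $O(\log2s)$ subtrees of height $O(\log2s)$, and there are fewer splits than resulting subtrees.

We join the output trees, of heights $h_1,\dots,h_\nu$, by pairing neighbours in successive passes. In pass $p$, a join costs $O(p+h)$, where $h$ is the largest original height involved. The pass therefore costs $O(p\lceil\nu/2^p\rceil+\sum_{h_i>p}h_i)$, and all passes cost $O(\nu+\sum_ih_i^2)$. This is $O(\log^32s)=O(\sqrt s)$ per run.

For the total bound we use final positions, for which the two tables have the same offset. Start from the $r$-intervals meeting their union, and bisect every interval that meets both tables until it is a single point. The number of $j$-intervals meeting both tables is exactly the decrease $\theta_j$ of $\Phi_j$ caused by this merge.

The breakpoints of each resulting interval lie within one run, and at most $2\theta_{j+1}$ of these intervals have level $j<r$. By subadditivity of the square root, the merges of one round cost
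$$O\Big(2^{r/2}\Phi_r+\sum_{\text{merges}}\ \sum_{j\le r}2^{j/2}\theta_j\Big).$$
By (8), the first term is $O(N2^{-r/2})$. Over all rounds, the second term sums to $\sum_j2^{j/2}\,O(N/2^j)=O(N)$. ∎

We can now state the main result.

**Theorem 12.** *Let $f$ be fixed, and let $G$ be a connected graph with $t$ vertices, positive real edge weights and a given feedback vertex set of size $f$. For $n$ objects on $G$ with arbitrary real penalties, an optimal partial assignment, with a free or prescribed number of pairs, can be computed deterministically in time $O(n+t)$.*

*Proof.* Lemma 1 gives a selection instance with $N=O(n)$ items and at most $f+2$ colours. Algorithm 1 solves it exactly. Steps 2 and 3 take total time $O(N)$ by Lemmas 8 and 10, and so do the merges by Lemma 11. The other operations take time $O(m(r+1))$ per round, and the final enumeration takes time $O(N)$. Lemma 1 converts the solution into an assignment in time $O(n+t)$. ∎

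## IV. Application to the graph edit distance

Riesen and Bunke [2] derive an edit path between two graphs from an assignment of their vertices. Their cost matrix contains substitution costs $c_{i,j}$, deletion costs $c_{i,\epsilon}$ and insertion costs $c_{\epsilon,j}$. The last two vary between vertices, because they account for the incident edges. To apply their algorithm, Kriege et al. [1] replace them by a single constant and require the substitution costs to be an ultrametric bounded by that constant. These simplifications are not necessary for a linear running time.

**Corollary 13.** *Suppose that the substitution costs are distances in a graph as in Theorem 12, for example in any weighted tree with $t$ nodes. For two graphs with $n$ vertices in total and arbitrary deletion and insertion costs, the assignment problem of [2] can be solved exactly in time $O(n+t)$.*

*Proof.* Use $c_{i,\epsilon}$ and $c_{\epsilon,j}$ as the penalties and leave the number of pairs free. The assignments of finite cost in the matrix of [2] then correspond to partial assignments of the same cost. ∎

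## V. Conclusion

The linear time bound for assignments on trees extends to unequal sets, individual penalties, a prescribed number of pairs and graphs with a bounded feedback vertex set. The result is asymptotic: the constants are large, and we have not implemented the algorithm. It remains open whether linear time is possible on all graphs of bounded treewidth, or for arbitrary real masses, where Lemma 9 no longer applies.
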